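\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Optimal Source Weights and Transfer Quantities in Multi-Source Transfer Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner who pools a target sample with several source samples must decide how much of each source to use and how heavily to weight it. Zhang et al.\ answered both questions by expanding the expected Kullback--Leibler (K-L) loss of the weighted maximum likelihood estimator. We give a short, self-contained proof of their theorem. A deterministic inequality compares the loss with half the squared norm of the weighted score at the target parameter. This score is a sum of independent vectors, and its mean and variance give the two terms of the expansion. The proof needs no central limit theorem, no large deviations and no population maximizer. It treats all dimensions and all numbers of sources at once, on discrete or continuous sample spaces. The remainder is uniform, which also lets us show that the optimal weights minimize the exact expected loss to first order.
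\end{abstract}

\section{Introduction}

Data from related tasks reduce the variance of an estimator at the price of a bias. Zhang et al.~\cite{uowq} quantified this trade-off for the weighted maximum likelihood estimator (MLE) with $N_0$ target samples, when each source parameter is within $O(N_0^{-1/2})$ of the target parameter. Their main result \cite[Theorem~5]{uowq} gives the expected K-L loss up to $o(1/N_0)$. It shows that every source sample should be used, with weights obtained from a quadratic program.

Their proof studies the distribution of the estimator. It locates the maximizer of the population objective, establishes asymptotic normality around that moving point, and converts the result into a K-L loss. None of this information about the estimator is needed. The loss can be compared, sample by sample, with the square of one linear statistic, whose second moment is a two-line computation. Table~\ref{tab} sets the two proofs side by side.

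\begin{table}[h]
\centering
\caption{Comparison of the two proofs.}
\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Proof in \cite{uowq}} & \textbf{This paper}\\
\midrule
Making the loss quadratic & Taylor expansions and Sanov's theorem & One deterministic inequality\\
Bias & Population maximizer, by Lagrange multipliers & Mean of the score\\
Variance & Central limit theorem, three Fisher matrices & Variance of the score\\
Passing to expectations & Moments read off from the limit law & Second and fourth moments of a sum\\
Several dimensions and sources & By analogy with the scalar case & Treated directly\\
\bottomrule
\end{tabular}
\end{table}

The formula and its minimizer are due to \cite{uowq}. This paper adds the following.
\begin{itemize}
\item \textbf{A short proof.} The expansion follows from two elementary lemmas. Apart from calculus and compactness, the only tool is dominated convergence.
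\item \textbf{Explicit scope.} The regularity conditions and the admissible weights are stated precisely, and the same argument covers every sample space.
\item \textbf{Optimality for the exact loss.} As a supplement, we show that no other weights and quantities lower the exact expected loss by more than $o(1/N_0)$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the results. The whole proof of the main theorem is in Appendix~\ref{app:main}.

\section{Related Work}
\label{sec:related}

\subsection{Multi-Source Transfer Learning}
Tong et al.~\cite{tong} found optimal coefficients for linear combinations of models learned on different tasks, under a $\chi^2$ loss. The K-L measure was used in \cite{otqms} to optimize transfer quantities with unit weights, and in \cite{uowq} to optimize weights and quantities together. The proof in \cite{uowq} is the only earlier proof of the joint result that we know of.

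\subsection{Source Weighting}
In statistics, the estimator is known as the weighted likelihood estimator of Hu and Zidek \cite{huzidek}. Wang, van Eeden and Zidek \cite{wang} studied its consistency and asymptotic normality. For randomly shifted distributions, Jeong et al.~\cite{jeong} obtained a limit law for the excess risk of weighted empirical risk minimization and minimized the mean of that law. A limit law alone does not determine the expected loss, which is the quantity at issue here.

\subsection{Risk of the MLE}
The usual route to expected losses combines a limit law with tail or moment bounds for the normalized estimator \cite{ih,negri}. Sheena \cite{sheena} expands the K-L risk for a single population to second order through the moments of the estimator. We bypass these moments.

The individual devices we use are classical. The finite cover in Lemma~\ref{lem:det} is from Wald's consistency proof \cite{wald}. The expansion of the likelihood equation goes back to Cram\'er \cite{cramer}, as does the splitting into a typical and a rare event when computing moments of a function of averages. Deterministic comparisons between a local root of the likelihood equation and the score appear in Kuchibhotla \cite[Theorem~2.1]{kuchibhotla}, following Yuan and Jennrich \cite{yuan}. Lemma~\ref{lem:det} is a version for the loss of the global maximizer, valid for every sample, so that it can be integrated. Lemma~\ref{lem:tail} is a standard truncation argument. No result from these works is assumed below.

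\section{Preliminaries}
\label{sec:prelim}

We define the loss, list the conditions on the model, and then describe the estimator.

\subsection{K-L Divergence-Based Measure}
Let $\{P_\theta:\theta\in\Omega\}$, $\Omega\subset\mathbb{R}^d$, have positive densities $p_\theta$ with respect to a measure $\mu$ on a space $\mathcal X$. We write $Pf=\int f\,dP$, and $\nm{\cdot}$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. Fix a target parameter $\theta_0$ and put
\[
\ell_\theta=\log\frac{p_\theta}{p_{\theta_0}},\qquad
D(\theta)=D(P_{\theta_0}\Vert P_\theta)=-P_{\theta_0}\ell_\theta .
\]
The \emph{K-L measure} of an estimator $\hat\theta$ is $\E D(\hat\theta)$.

\subsection{Regularity Conditions}
Write $\psi=\nabla\ell_{\theta_0}$ for the score, $H_\theta=\nabla^2\ell_\theta$ for the Hessian, and $J=P_{\theta_0}\psi\psi^\top$ for the Fisher information.

\begin{assumption}\label{ass}
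\leavevmode
\begin{enumerate}
\item[(i)] $\Omega$ is compact and contains an open ball $B$ centered at $\theta_0$, and $P_\theta\ne P_{\theta_0}$ for $\theta\ne\theta_0$.
\item[(ii)] For each $x$, the map $\theta\mapsto\ell_\theta(x)$ is continuous on $\Omega$ and $C^2$ on $B$. The matrix $J$ is positive definite.
\item[(iii)] Some function $M(x)\ge1$ bounds $|\ell_\theta(x)|$ for $\theta\in\Omega$, bounds $\nm{\nabla\ell_\theta(x)}$ and $\nm{H_\theta(x)}$ for $\theta\in B$, and has $\nm{M}_*<\infty$, where
\[
\nm{f}_*^2=\int\nm{f}^2\,\bar p\,d\mu,\qquad \bar p=\sup_{\theta\in B}p_\theta .
\]
\end{enumerate}
\end{assumption}

This spells out the compactness and the standard regularity conditions assumed in \cite{uowq}. The proof there relies on (i) and (ii), and as written it is an argument for finite alphabets. On a finite alphabet, (iii) holds automatically after shrinking $B$. On general spaces some domination is needed even for consistency \cite{ferguson}.

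\subsection{Problem Formulation}
Task $0$ is the target and tasks $1,\dots,K$ are the sources. Task $i$ has $N_i$ samples from $P_{\theta_i}$, and all samples are independent. As in \cite{uowq}, we let $N_0\to\infty$ with the model and $K$ fixed, and assume
\begin{equation}\label{eq:local}
\nm{\theta_i-\theta_0}=O(N_0^{-1/2}),\qquad i=1,\dots,K .
\end{equation}
From source $i$ we take the first $n_i\le N_i$ samples, with weight $w_i\ge0$. Set $n_0=N_0$, $w_0=1$, and
\[
s=\sum_{i=1}^K w_in_i,\qquad
\lambda_i=\frac{w_in_i}{N_0+s},\qquad
v=\sum_{i=0}^K\frac{\lambda_i^2}{n_i}.
\]
Sources with $n_i=0$ are left out of all formulas. Let $Q$ be the probability measure that puts mass $\lambda_i/n_i$ on each sample taken from task $i$. The weighted MLE is any measurable choice of
\[
\hat\theta\in\argmax_{\theta\in\Omega}\,Q\ell_\theta ,
\]
and the aim is to minimize $R(n,w)=\E D(\hat\theta)$ over the quantities $n$ and the weights $w$.

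The number $v$ is the sum of the squared masses of the samples, so it is at most the largest mass. Hence
\begin{equation}\label{eq:regime}
v=O(1/N_0)
\end{equation}
for bounded weights and arbitrary quantities. The same holds for arbitrary weights if the nonzero $n_i$ are at least a constant multiple of $N_0$.

\section{Characterization of the Optimal Source Weights and Transfer Quantities}
\label{sec:main}

We state the single-source case first and the general theorem second. Assumption~\ref{ass} and \eqref{eq:local} are in force throughout.

\subsection{Single-Source Transfer Learning}

\begin{proposition}[{\cite[Theorem~2 and Proposition~3]{uowq}}]\label{prop:single}
(proved in Appendix~\ref{app:single})
Let $K=1$ and $\tau=(\theta_1-\theta_0)^\top J(\theta_1-\theta_0)/d$. Under \eqref{eq:regime},
\[
R(n,w)=\frac d2\bigg(\underbrace{\frac{N_0+w_1^2n_1}{(N_0+w_1n_1)^2}}_{\textnormal{variance}}
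+\underbrace{\frac{w_1^2n_1^2}{(N_0+w_1n_1)^2}\,\tau}_{\textnormal{bias}}\bigg)+o\Big(\frac1{N_0}\Big).
\]
The leading term is smallest at $n_1^*=N_1$ and $w_1^*=1/(1+\tau N_1)$.
\end{proposition}

\subsection{Multi-Source Transfer Learning}

Let $\Theta=[\theta_1-\theta_0,\dots,\theta_K-\theta_0]\in\mathbb{R}^{d\times K}$ and $N=(N_1,\dots,N_K)$. The proportions $\alpha_i=w_in_i/s$, $1\le i\le K$, form a point $\alpha$ of the probability simplex $\mathcal A$. Define
\begin{align}
t=t(n,\alpha)&=\frac1d\,\alpha^\top\Big(\diag\Big(\frac d{n_1},\dots,\frac d{n_K}\Big)+\Theta^\top J\Theta\Big)\alpha,\notag\\
L(n,w)&=\frac d2\Big(\frac{N_0}{(N_0+s)^2}+\frac{s^2}{(N_0+s)^2}\,t\Big),\label{eq:L}
\end{align}
with $L=d/(2N_0)$ when $s=0$.

\begin{theorem}[{\cite[Theorem~5]{uowq}}, with a uniform remainder]\label{thm:main}
(proved in Appendix~\ref{app:main})
As $\rho:=v+1/N_0\to0$, uniformly in the weights and quantities,
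\begin{equation}\label{eq:main}
R(n,w)=L(n,w)+o(\rho).
\end{equation}
In particular, $R=L+o(1/N_0)$ under \eqref{eq:regime}. The function $L$ is minimized by the \textbf{optimal transfer quantities} $n_i^*=N_i$ and the \textbf{optimal source weights}
\[
w_i^*=\frac{s^*\alpha_i^*}{N_i},\qquad\text{where}\quad
\alpha^*=\argmin_{\alpha\in\mathcal A}t(N,\alpha),\quad s^*=\frac1{t(N,\alpha^*)} .
\]
Its minimum value is $L^*=d/\big(2(N_0+s^*)\big)$.
\end{theorem}

\begin{remark}[Range of the Weights]
Condition \eqref{eq:regime} covers the regime of comparable sample sizes used in \cite{uowq}. The proof of \eqref{eq:main} works for every probability vector $\lambda$, including the case $\lambda_0=0$ of infinite source weights. The expansion can fail if $v\not\to0$. Take the Bernoulli model on $\Omega=[1/4,3/4]$ with $\theta_0=\theta_1=1/2$, $n_1=1$ and $w_1=3N_0$. Then $\hat\theta$ is always an endpoint of $\Omega$, so $R=\frac12\log\frac43$, whereas $L\to\frac9{32}$.
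\end{remark}

\begin{remark}[Connection to Prior Work]
Two observations are taken from \cite{uowq}: the estimator depends on the data only through $Q$, and increasing $n_i$ at fixed $w_in_i$ lowers the variance without changing the bias. We avoid two steps of that paper which need further justification. Its Lagrangian calculation optimizes over all distributions on $\mathcal X$, and the resulting mixture need not lie in the model. It also takes second moments from convergence in distribution.
\end{remark}

As in \cite{uowq}, Theorem~\ref{thm:main} minimizes the leading term. The next result supplements it by minimizing $R$ itself, with no restriction on $v$.

\begin{proposition}\label{prop:exact}
(proved in Appendix~\ref{app:exact})
Both $R(N,w^*)$ and $\inf_{n,w}R(n,w)$ equal $L^*+o(1/N_0)$.
\end{proposition}

\section{Conclusion}
To first order, the K-L loss of the weighted MLE is $\frac12(Q\psi)^\top J^{-1}(Q\psi)$. The bias and variance terms of Zhang et al.\ come from the mean and variance of the average $Q\psi$, and their optimal weights follow by completing a square.

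\begin{thebibliography}{99}
\bibitem{uowq} Q.~Zhang, C.~Chu, H.~Fu, T.~Peng, Y.~Wu, G.~Huang, Y.~Li, and S.-L.~Huang, ``Unified optimization of source weights and transfer quantities in multi-source transfer learning: An asymptotic framework,'' arXiv:2601.10779, 2026.
\bibitem{tong} X.~Tong, X.~Xu, S.-L.~Huang, and L.~Zheng, ``A mathematical framework for quantifying transferability in multi-source transfer learning,'' in \emph{Proc. NeurIPS}, vol.~34, pp.~26103--26116, 2021.
\bibitem{otqms} Q.~Zhang et al., ``A high-dimensional statistical method for optimizing transfer quantities in multi-source transfer learning,'' in \emph{Proc. NeurIPS}, 2025, arXiv:2502.04242.
\bibitem{huzidek} F.~Hu and J.~V.~Zidek, ``The weighted likelihood,'' \emph{Canad. J. Statist.}, vol.~30, pp.~347--371, 2002.
\bibitem{wang} X.~Wang, C.~van Eeden, and J.~V.~Zidek, ``Asymptotic properties of maximum weighted likelihood estimators,'' \emph{J. Statist. Plann. Inference}, vol.~119, pp.~37--54, 2004.
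\bibitem{jeong} Y.~Jeong, R.~Johari, D.~Rothenh\"ausler, and E.~Fox, ``Optimal empirical risk minimization under temporal distribution shifts,'' arXiv:2507.13287, 2025.
\bibitem{ih} I.~A.~Ibragimov and R.~Z.~Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{negri} I.~Negri and Y.~Nishiyama, ``Moment convergence of $Z$-estimators,'' Working Paper 02/MS, Dept. of Engineering, Univ. of Bergamo, 2014.
\bibitem{sheena} Y.~Sheena, ``MLE convergence speed to information projection of exponential family: Criterion for model dimension and sample size,'' arXiv:2105.08947, 2021.
\bibitem{wald} A.~Wald, ``Note on the consistency of the maximum likelihood estimate,'' \emph{Ann. Math. Statist.}, vol.~20, pp.~595--601, 1949.
\bibitem{cramer} H.~Cram\'er, \emph{Mathematical Methods of Statistics}. Princeton Univ. Press, 1946.
\bibitem{kuchibhotla} A.~K.~Kuchibhotla, ``Deterministic inequalities for smooth M-estimators,'' arXiv:1809.05172, 2018.
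\bibitem{yuan} K.-H.~Yuan and R.~I.~Jennrich, ``Asymptotics of estimating equations under natural conditions,'' \emph{J. Multivariate Anal.}, vol.~65, pp.~245--260, 1998.
\bibitem{ferguson} T.~S.~Ferguson, ``An inconsistent maximum likelihood estimate,'' \emph{J. Amer. Statist. Assoc.}, vol.~77, pp.~831--834, 1982.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The change of parameter $\theta\mapsto J^{1/2}(\theta-\theta_0)$ leaves $R$ and $L$ unchanged. It preserves Assumption~\ref{ass} after shrinking $B$ and rescaling $M$. So assume $\theta_0=0$ and $J=I$, and take $N_0$ large enough that all $\theta_i\in B$. Then \eqref{eq:L} reads
\begin{equation}\label{eq:L2}
2L=dv+\Big\lVert\sum_{i}\lambda_i\theta_i\Big\rVert^2 .
\end{equation}

On $B$ we have $\nm{\nabla p_\theta}\le M\bar p$ and $\nm{\nabla^2p_\theta}\le2M^2\bar p$. By dominated convergence we may differentiate $\int p_\theta\,d\mu=1$ twice and $P_\theta\psi$ once, and $P_\theta\nm\psi^2$ is continuous. This gives the usual identities
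\begin{equation}\label{eq:score}
P_0\psi=0,\quad P_0H_0=-I,\qquad
P_\theta\psi=\theta+o(\nm\theta),\quad P_\theta\nm\psi^2=d+o(1)\quad(\theta\to0).
\end{equation}
For the same reason, $D$ is continuous on $\Omega$, $\nabla D(0)=0$, and $\nabla^2D(\theta)=-P_0H_\theta$ on $B$. By (i), $D(\theta)>0$ for $\theta\ne0$.

Write $S=Q\psi$ for the weighted score, and $Zf=Qf-P_0f$.

\begin{lemma}\label{lem:det}
For every $\varepsilon>0$ there are constants $C,\delta>0$ and a vector-valued function $f$ with $\nm f_*<\infty$ such that, for every finitely supported probability measure $Q$ and every maximizer $\hat\theta$ of $Q\ell_\theta$,
\begin{equation}\label{eq:det}
\big|\,2D(\hat\theta)-\nm S^2\big|\le\varepsilon\nm S^2+C\nm{Zf}^2\,\one\{\nm{Zf}>\delta\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eta\in(0,\frac13)$ so that $\frac{1-\eta}{(1+3\eta)^2}$ and $\frac{1+\eta}{(1-3\eta)^2}$ are both within $\varepsilon$ of $1$. By dominated convergence there is an $r>0$, smaller than the radius of $B$, such that
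\[
\omega=\sup_{\nm\theta\le r}\nm{H_\theta-H_0}\quad\text{satisfies}\quad P_0\omega\le\eta .
\]
Each $\theta\ne0$ has $P_0\ell_\theta<0$. By dominated convergence again, it has a neighborhood $U$ in $\Omega$ with $P_0\sup_{\theta'\in U}\ell_{\theta'}<0$. Finitely many of these, $U_1,\dots,U_m$, cover the compact set $\{\theta\in\Omega:\nm\theta\ge r\}$. Put
\[
g_j=\sup_{\theta\in U_j}\ell_\theta,\qquad f=(\psi,H_0,\omega,g_1,\dots,g_m),
\]
and choose $\delta\in(0,\eta]$ smaller than every $-P_0g_j$. Each block of $f$ is bounded by $2M$, so $\nm f_*<\infty$.

Suppose $\nm{Zf}\le\delta$. Then $Qg_j<0=Q\ell_0\le Q\ell_{\hat\theta}$ for every $j$. So $\hat\theta$ lies in no $U_j$, which forces $\nm{\hat\theta}<r$ and hence $Q\nabla\ell_{\hat\theta}=0$. For $\nm\theta\le r$,
\[
\nm{QH_\theta+I}\le\nm{ZH_0}+Q\omega\le3\eta,\qquad \nm{\nabla^2D(\theta)-I}\le P_0\omega\le\eta .
\]
Taylor's formula on the segment from $0$ to $\hat\theta$, applied to $Q\nabla\ell_\theta$ and to $D$, now gives
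\[
\nm{S-\hat\theta}\le3\eta\nm{\hat\theta},\qquad \big|\,2D(\hat\theta)-\nm{\hat\theta}^2\big|\le\eta\nm{\hat\theta}^2 .
\]
By the choice of $\eta$, these imply $|2D(\hat\theta)-\nm S^2|\le\varepsilon\nm S^2$.

Suppose instead $\nm{Zf}>\delta$. Since $S=Z\psi$ is a block of $Zf$, \eqref{eq:det} holds with $C=1+2\delta^{-2}\max_\Omega D$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $Q$ be the weighted empirical measure. If $\nm f_*<\infty$ and $\delta>0$, then
$\E\big[\nm{Zf}^2\,\one\{\nm{Zf}>\delta\}\big]=o(\rho)$, uniformly in the weights and quantities.
\end{lemma}

\begin{proof}
List the samples as $X_k$, with masses $a_k$, so that $\sum_ka_k^2=v$. For any $h$ with $\nm h_*<\infty$,
\[
Zh=\sum_i\lambda_i(P_{\theta_i}h-P_0h)+\sum_kY_k,\qquad Y_k=a_k\big(h(X_k)-\E h(X_k)\big).
\]
Since $|p_{\theta_i}-p_0|\le\nm{\theta_i}M\bar p$, the first sum has norm at most $\max_i\nm{\theta_i}\,\nm M_*\nm h_*=O(\sqrt\rho)\nm h_*$. The $Y_k$ are independent and centered, so $\E\nm{\sum_kY_k}^2\le v\nm h_*^2$. If $\nm h\le T$ everywhere, then also $\E\nm{\sum_kY_k}^4\le3(4T^2v)^2$, because $\nm{Y_k}\le 2Ta_k$ and only terms whose four indices pair up have nonzero mean. Thus
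\[
\E\nm{Zh}^2\le C_1\rho\nm h_*^2,\qquad\text{and}\qquad \E\nm{Zh}^4\le C_T\,\rho^2\ \text{ if }\nm h\le T,
\]
with constants that do not depend on $h$, $n$ or $w$.

Split $f=f_1+f_2$ with $f_1=f\one\{\nm f\le T\}$. According to which of $\nm{Zf_1}$ and $\nm{Zf_2}$ is larger,
\[
\nm{Zf}^2\,\one\{\nm{Zf}>\delta\}\le16\delta^{-2}\nm{Zf_1}^4+4\nm{Zf_2}^2 .
\]
The right side has mean at most $16\delta^{-2}C_T\rho^2+4C_1\rho\nm{f_2}_*^2$. Divide by $\rho$, let $\rho\to0$, and then let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By independence, \eqref{eq:score}, \eqref{eq:local} and \eqref{eq:L2}, as $N_0\to\infty$,
\begin{align}
\E\nm S^2&=\Big\lVert\sum_i\lambda_iP_{\theta_i}\psi\Big\rVert^2+\sum_i\frac{\lambda_i^2}{n_i}\Big(P_{\theta_i}\nm\psi^2-\nm{P_{\theta_i}\psi}^2\Big)\notag\\
&=\Big\lVert\sum_i\lambda_i\theta_i\Big\rVert^2+o(1/N_0)+(d+o(1))v\;=\;2L+o(\rho).\label{eq:S}
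\end{align}
In particular $\E\nm S^2=O(\rho)$. Taking expectations in \eqref{eq:det} and using Lemma~\ref{lem:tail} gives
\[
\big|\,2R-\E\nm S^2\big|\le\varepsilon\,\E\nm S^2+o(\rho).
\]
Since $\varepsilon$ is arbitrary, \eqref{eq:main} follows.

It remains to minimize $L$. For $s>0$, completing the square in \eqref{eq:L} gives
\[
\frac2d\,L=\frac1{N_0+1/t}+\frac{N_0(1-st)^2}{(1+N_0t)(N_0+s)^2}.
\]
The first term increases with $t$, and $t(n,\alpha)\ge t(N,\alpha)\ge t(N,\alpha^*)=1/s^*$. Here $\alpha^*$ exists and is unique, because $t(N,\cdot)$ is a positive definite quadratic form. The second term is nonnegative and vanishes at $s=1/t$. Hence $L\ge L^*$, with equality at $n=N$, $\alpha=\alpha^*$ and $s=s^*$, that is, at $(N,w^*)$. For $s=0$ we have $L=d/(2N_0)>L^*$.
\end{proof}

\section{Proof of Proposition~\ref{prop:single}}
\label{app:single}

\begin{proof}
Take $K=1$ in Theorem~\ref{thm:main}. Then $\alpha=1$, $s=w_1n_1$ and $t=1/n_1+\tau$, which gives the formula. Moreover $w_1^*=s^*/N_1=1/(1+\tau N_1)$.
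\end{proof}

\section{Proof of Proposition~\ref{prop:exact}}
\label{app:exact}

\begin{proof}
We keep the normalization of Appendix~\ref{app:main}. By \eqref{eq:L2}, $v\le2L/d$. At $(N,w^*)$ this gives $v\le1/N_0$, so $R(N,w^*)=L^*+o(1/N_0)$.

Now choose $(n,w)$, for each $N_0$, with $R(n,w)$ within $N_0^{-2}$ of the infimum. We claim that $v\to0$. Since $R\to0$, and $D$ is bounded away from zero outside each neighborhood of $0$, we have $\hat\theta\to0$ in probability. When $\hat\theta\in B$, the equation $Q\nabla\ell_{\hat\theta}=0$ gives $\nm S\le\nm{\hat\theta}\,QM$. As $\E\,QM\le\nm M_*^2$, it follows that $S\to0$ in probability. Also $\nm S^2\le QM^2\le T+Q(M^2\one\{M^2>T\})$ for every $T>0$, so
\[
\E\nm S^2\le\E\min(\nm S^2,T)+\int_{\{M^2>T\}}M^2\bar p\,d\mu .
\]
Letting $N_0\to\infty$ and then $T\to\infty$ shows that $\E\nm S^2\to0$. The computation \eqref{eq:S} needs only $N_0\to\infty$, so $v\to0$, as claimed.

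Theorem~\ref{thm:main} therefore applies to this sequence. Since $v\le2L/d$, $L\ge L^*$ and $L^*\le d/(2N_0)$,
\[
R(n,w)\ge(1-o(1))L-o(1/N_0)\ge L^*-o(1/N_0).\qedhere
\]
\end{proof}

\end{document}
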